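# The Worst-Case Price of Approximate Privacy for Language Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate differential privacy (DP) is known to be asymptotically free for language identification and, given public side information, for language generation. We show that this fails for cross-entropy, the loss on which language models are trained. Consider a collection of $2^K$ models with $L$-bit responses, and let $B=\min\{K,L\}$. Without privacy, $n$ prompt–response pairs give excess cross-entropy $O(K/n)$. We prove that the optimal error of a released $(\varepsilon,\delta)$-DP model, in the worst case over collections and distributions, is $\Theta(KB/(\varepsilon n))$. This holds for large $B$ when $\varepsilon\le1$, $0\le\delta\le\varepsilon/B^2$ and $K/\varepsilon\le n\le e^B$, so in this range approximate DP is no cheaper than pure DP. The lower bound holds already for noiseless parity models, and follows from an isoperimetric inequality for flags of subspaces.

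As a consequence, privacy can change the exponent of a scaling law. If $K$-bit models have approximation error $K^{-a}$, the non-private rate is $O(n^{-a/(a+1)})$. Yet on a suitable collection, every $(\varepsilon,n^{-2})$-DP learner has error $\Omega(n^{-a/(a+2)})$ on one fixed distribution for all large $n$. A generator that hides its model and answers polynomially many prompts regains the non-private rate under approximate DP, up to a logarithmic factor.

## 1 Introduction

Training a language model with differential privacy [Dwork et al., 2006] raises its test loss, and the increase has been measured across model and data sizes [McKenna et al., 2025]. Such measurements cannot tell whether the loss is caused by present training methods or by privacy itself.

A theory of this question has begun to form around language identification [Gold, 1967] and generation [Kleinberg and Mullainathan, 2024]. In the agnostic statistical model of Høgsgaard and Pabbaraju [2026], Li et al. [2026] showed that approximate DP retains the non-private rates of both tasks (for generation, given a public witness window). Those objectives concern only which strings belong to a language. Their rates also describe the regime in which a fixed optimal language is already within reach of the sample. A language model is scored by the probability it gives to held-out text, and the best model size keeps growing with the sample.

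We keep the i.i.d. setting and change the objective to cross-entropy. A learner receives $n$ prompt–response pairs and competes with a collection of $2^K$ models, for instance all settings of a network whose weights occupy $K$ bits. It can be deployed in two ways:

- **Model Release:** The learner publishes a model, which need not belong to the collection.
- **Generation:** The learner hides its model and publishes only sampled responses to $T$ prompts.

Without privacy, both tasks have excess cross-entropy $O(K/n)$, however long the responses are. We ask:

*Does approximate privacy remain free when language learning is measured by cross-entropy?*

### 1.1 Main Results

For model release it does not. In the worst case, approximate DP multiplies the error by the response length divided by $\varepsilon$, until the length reaches the model size. Table 1 collects the rates.

**Table 1:** Worst-case excess cross-entropy, up to constants, for $2^K$ models and $L$-bit responses. Here $B=\min\{K,L\}$ is large, $\varepsilon\le1$, $\delta\le\varepsilon/B^2$ and $K/\varepsilon\le n\le e^B$. The generation rows concern well-specified distributions. The non-private column is classical.

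| | Non-private | Pure $\varepsilon$-DP | Approx. $(\varepsilon,\delta)$-DP |
|---|---|---|---|
| Release (UB) | $K/n$ | $KB/(\varepsilon n)$ | $KB/(\varepsilon n)$ |
| Release (LB) | $K/n$ | $KB/(\varepsilon n)$ | $\boldsymbol{KB/(\varepsilon n)}$ |
| Generation (UB) | $K/n$ | $KB/(\varepsilon n)$ | $K\min\{B,\log(T/\delta)\}/(\varepsilon n)$ |
| Generation (LB) | $K/n$ | $KB/(\varepsilon n)$ | $K\min\{B,\log(\varepsilon/\delta)\}/(\varepsilon n)$ |

The bold entry is the main result. The upper bounds show that it is tight and that it is specific to releasing the model.

- **DP Model Release (Section 3).** The average of two smoothed models drawn from a tempered posterior is $\varepsilon$-DP. Its error is $O(K(B+\log n)/(\varepsilon n))$, even under misspecification.
- **DP Generation (Section 4).** Under approximate DP, hiding the model replaces the factor $B$ by $\log(T/\delta)$ on well-specified data.
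- **Lower Bounds (Section 5).** For $K\ge L$ and $\delta\le\varepsilon/L^2$, privately releasing a model of the noiseless map $A\mapsto A\theta$ over $\mathbb F_2$ costs $\Omega(L\min\{1,K/(\varepsilon n)\})$. Without prompts, for $n\ge K/\varepsilon$ and $\delta\le\varepsilon/K^3$, we obtain $\Omega(K^2/(\varepsilon n))$ in the agnostic case and $\Omega(K^{3/2}/(\varepsilon n))$ in the well-specified case. We do not know whether the last bound is tight.
- **Scaling Laws (Section 6).** With approximation error $K^{-a}$, the best exponent that private release can guarantee is exactly $a/(a+2)$, for $0\le\delta\le n^{-2}$. Non-private learning attains $a/(a+1)$.

**Why $\delta$ does not help a released model.** Approximate DP usually escapes pure-DP lower bounds by publishing an object on which about $\log(1/\delta)/\varepsilon$ records agree. Our records are nested linear constraints on $\theta$, so each record predicts the responses of all weaker ones. However, each constraint can be replaced in many ways while all the others stay fixed. We show that these replacements expand, so no small set of constraints is stable under them. A private learner therefore cannot even list $2^{L/4}$ responses that are likely to include the right one. It loses order $L$ on a part of the distribution of mass about $K/(\varepsilon n)$.

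### 1.2 Related Work

**Private Language Learning.** Besides Li et al. [2026], Mehrotra et al. [2026] study identification and generation under continual release, and Wang and Ye [2026] characterize private uniform generation. These works measure validity and not likelihood. Publishing predictions in place of a model goes back at least to Dwork and Feldman [2018]; see Ginart et al. [2022] for language models. Feldman [2020] relates the cost of privacy to long-tailed data, and Hutter [2021] derives scaling laws from such tails.

**Private Density Estimation.** Private hypothesis selection [Bun et al., 2019] and private learning of general distribution classes [Afzali et al., 2026] use total variation, where an unlearned region costs only its mass. Ye et al. [2025] study private KL estimation of unstructured discrete distributions. We know of no earlier tight approximate-DP bound on the logarithmic loss for general finite collections.

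**Lower Bounds for Approximate DP.** Selection lower bounds [Steinke and Ullman, 2017] show that finding one good candidate is hard. We must also exclude exponentially long lists. Closest in method are Yu et al. [2026], who characterize private binary classification by the expansion of sets of samples, and Dharangutte and Sanyal [2026b], who characterize it by stability under deletions. Both gain a logarithmic factor from groups of records, as we do. Linear subspaces appear in the lower bounds of Dharangutte and Sanyal [2026a], and nested instances in the interior point problem [Bun et al., 2015]. The induction in Lemma 5.1 is modeled on local-to-global arguments for high-dimensional expanders [Oppenheim, 2018].

## 2 Preliminaries

**Notation.** Logarithms are natural unless marked, $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. The *density* of a subset of a finite set is its relative size. Throughout, $0<\varepsilon\le1$, $n\ge2$, and $K,L$ are positive integers.

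### 2.1 Language Modeling

An *example* $z=(u,y)$ consists of a prompt $u\in\mathcal U$ and a response $y\in\mathcal Y$, where both sets are countable. Responses have $L$ bits if $|\mathcal Y|\le2^L$. A *model* is a conditional distribution $Q(y\mid u)$, also written $Q(z)$. Its cross-entropy under a distribution $\mathcal D$ on examples is
$$\mathrm{CE}_{\mathcal D}(Q):=\mathbb E_{z\sim\mathcal D}\log\frac1{Q(z)}.$$
The minimum $\mathrm{CE}^\star_{\mathcal D}$ over all models is attained by the conditional law $P^\star$ of $\mathcal D$.

Let $\mathcal C=\{P_1,\dots,P_M\}$ be a collection of $M\le2^K$ models, at least one of which has finite cross-entropy. Put $B=\min\{K,L\}$, with $B=K$ if $\mathcal Y$ is infinite. A learner $\mathcal A$ maps a sample $S\sim\mathcal D^n$ to a model, and its error is
$$\mathrm{Err}(\mathcal A,\mathcal D,\mathcal C,n):=\mathbb E\,\mathrm{CE}_{\mathcal D}(\mathcal A(S))-\min_{P\in\mathcal C}\mathrm{CE}_{\mathcal D}(P).$$
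The *approximation error* is $\Delta(\mathcal C,\mathcal D):=\min_{P\in\mathcal C}\mathrm{CE}_{\mathcal D}(P)-\mathrm{CE}^\star_{\mathcal D}$. We call $\mathcal D$ *well-specified* if $\Delta=0$.

**Lemma 2.1** (Progressive Mixture [Barron, 1987, Yang, 2000])**.** *Start from the uniform prior on $\mathcal C$, and average the Bayes predictive models obtained after $0,1,\dots,n$ examples. This non-private learner has error at most $\log M/(n+1)$ for every $\mathcal D$.*

The order $K/n$ is optimal for $n\ge K$. To see this, give mass $1/n$ to each of $K$ prompts whose responses are independent hidden bits. Each prompt is then unseen with probability at least $1/4$.

### 2.2 Differential Privacy

**Definition 2.2.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all samples $S,S'$ that differ in one example. It is *$\varepsilon$-DP* if $\delta=0$.

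In model release, the model $\mathcal A(S)$ must be DP. A *$T$-query generator* hides $\mathcal A(S)$ and answers $T$ adaptively chosen prompts with fresh draws from it. It is DP if the transcript is DP for every prompting strategy, and its error is that of the hidden model. By post-processing, a privately released model gives a private generator for every $T$.

We use two standard tools [McSherry and Talwar, 2007, Dwork and Roth, 2014].

**Lemma 2.3** (Exponential Mechanism)**.** *Suppose that replacing one example changes each of $M$ scores by at most $\tau$. Choosing an index with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/(2\tau))$ is $\varepsilon$-DP. The expected score is within $2\tau\log M/\varepsilon$ of the maximum.*

**Lemma 2.4** (Group Privacy)**.** *If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $S,S'$ differ in at most $N$ examples, then $\Pr[\mathcal A(S)\in E]\le e^{\varepsilon N}\Pr[\mathcal A(S')\in E]+Ne^{\varepsilon(N-1)}\delta$.*

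If $N\sim\mathrm{Bin}(n,p)$ and $s=\varepsilon np$, then the binomial generating function and $e^\varepsilon-1\le2\varepsilon$ give
$$\mathbb E\,e^{\varepsilon N}\le e^{2s},\qquad \mathbb E\,Ne^{\varepsilon(N-1)}\le\frac s\varepsilon\,e^{2s}.\tag{1}$$

## 3 Differentially Private Model Release

**Algorithm design.** The progressive mixture exposes whole posteriors. Draws from a tempered posterior are private when the loss is bounded [Wang et al., 2015], but one draw forfeits the benefit of mixing, which fast agnostic rates need. Two draws suffice. The algorithm combines the two-model aggregation and the variance argument of Audibert [2007, 2009].

Let $F$ be the uniform mixture of $\mathcal C$ if $B=K$, and the uniform model on $\mathcal Y$ otherwise. In both cases $P_i\le e^BF$. Define
$$G_i:=\Big(1-\frac1n\Big)P_i+\frac Fn,\qquad \ell_i(z):=\log\frac{F(z)}{G_i(z)}\in[-B,\log n],$$
with $\ell_i(z):=0$ if $F(z)=0$. Put $\Lambda:=B+\log n+2$ and $\beta:=\varepsilon/(4\Lambda)$.

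> **Algorithm 1** Pure DP Model Release
>
> **Require:** A sample $S=(z_1,\dots,z_n)$, a collection $\mathcal C$, a parameter $\varepsilon$
> 1. Draw $t$ uniformly from $\{0,\dots,n-1\}$.
> 2. Draw $i,j$ independently from $\rho_t(i)\propto\exp\big(-\beta\sum_{k\le t}\ell_i(z_k)\big)$.
> 3. **Return** $(G_i+G_j)/2$.

**Theorem 3.1** (Pure DP Model Release)**.** *Algorithm 1 is $\varepsilon$-DP, and for every $\mathcal D$,*
$$\mathrm{Err}(\mathcal A,\mathcal D,\mathcal C,n)\le\frac{4K(B+\log n+3)}{\varepsilon n}.$$

*Proof idea.* A single draw from $\rho_t$ exceeds the usual exponential-weights bound by at most $\beta$ times the variance of the loss. Averaging two draws saves at least $1/(4\Lambda)$ times that variance. What remains is the regret $\log M/\beta$, spread over $n$ rounds. Appendix B gives the proof.

## 4 Differentially Private Generation

**Algorithm design.** A model that is close in Hellinger distance can be selected privately with no dependence on $B$. Its cross-entropy may still be large, because it can give almost no probability to a small part of the data. A generator can cover that part with a non-private component of weight $\delta/T$, which is sampled during the whole interaction with probability at most $\delta$.

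For selection we use the tests of $\rho$-estimation [Baraud and Birgé, 2018]:
$$\psi_{ij}(z):=\frac{\sqrt{P_i(z)}-\sqrt{P_j(z)}}{\sqrt{P_i(z)}+\sqrt{P_j(z)}}\in[-1,1],\qquad 0/0:=0.$$

> **Algorithm 2** Approximate DP Generation
>
> **Require:** A sample $S$, a collection $\mathcal C$, parameters $\varepsilon,\delta,T$
> 1. Choose $\hat\imath$ by Lemma 2.3, with $\mathrm{score}(i)=\min_j\sum_{t\le n}\psi_{ij}(z_t)$ and $\tau=2$.
> 2. Let $\bar Q$ be the progressive mixture, and put $\eta=\delta/T$.
> 3. Answer prompts from the hidden model $Q=(1-\eta)P_{\hat\imath}+\eta\bar Q$.

**Theorem 4.1** (Approximate DP Generation)**.** *For $0<\delta\le1/8$, Algorithm 2 is an $(\varepsilon,\delta)$-DP $T$-query generator. For an absolute constant $C$ and every $\mathcal D$,*
$$\mathbb E\,\mathrm{CE}_{\mathcal D}(Q)-\mathrm{CE}^\star_{\mathcal D}\le C\log\frac T\delta\,\Big(\Delta(\mathcal C,\mathcal D)+\frac K{\varepsilon n}\Big).$$

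The proof is in Appendix C. The improvement concerns the likelihood of rare responses. The sampled transcript itself is within total variation $\delta$ of one produced by $P_{\hat\imath}$.

## 5 Lower Bounds for DP Release and Generation

### 5.1 A Private Flag Inequality

Let $q\ge4$ be a prime power and $1\le m<d$. Write $\mathrm{Gr}_j$ for the set of $j$-dimensional subspaces of $\mathbb F_q^d$. A *flag* is a chain $x=(x_1\subset\dots\subset x_m)$ with $x_j\in\mathrm{Gr}_j$. We set $x_0=\{0\}$ and $x_{m+1}=\mathbb F_q^d$. An *$i$-panel* is the set of all flags that agree with a given flag outside position $i$. Put
$$\lambda:=q^{-1/2},\qquad\alpha:=16\lambda.$$

We need one classical fact (Lemma A.1). In a finite-dimensional space over $\mathbb F_q$, let $U$ and $W$ be sets of proper nonzero subspaces of dimensions $j\ne k$, with densities $\mu_U$ and $\mu_W$. Then a uniformly random nested pair of these dimensions lies in $U\times W$ with probability at most
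$$\mu_U\mu_W+\lambda^{|k-j|}\sqrt{\mu_U\mu_W}.\tag{2}$$

Call a nonempty set $\mathcal X$ of flags *thick* if it contains at least an $\alpha$ fraction of every panel that it meets.

**Lemma 5.1** (Thick Sets Have Large Projections)**.** *If $\mathcal X$ is thick, then for every $j\in[m]$ the set $\{x_j:x\in\mathcal X\}$ has density at least $\alpha/2$ in $\mathrm{Gr}_j$.*

*Proof.* For $x\in\mathcal X$ and $0\le a<j<b\le m+1$, let $\mathcal X[x;a,b]$ be the set of flags in $\mathcal X$ that agree with $x$ outside positions $a+1,\dots,b-1$. Among the $j$-dimensional subspaces between $x_a$ and $x_b$, consider the fraction that occur in position $j$ in $\mathcal X[x;a,b]$. Let $\sigma(a,j,b)$ be the minimum of this fraction over $x\in\mathcal X$. We claim that
$$\sigma(a,j,b)\ge\sigma_0(a,j,b):=\alpha-2\sum_{t=1}^{j-a-1}\lambda^t-2\sum_{t=1}^{b-j-1}\lambda^t.$$
Since $\lambda\le1/2$, we have $\sigma_0\in[\alpha/2,\alpha]$. The lemma is the case $a=0$, $b=m+1$.

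We use induction on $b-a$. The case $b-a=2$ is thickness. Otherwise, suppose first that $k:=b-1>j$, and fix $x\in\mathcal X$. Consider the inclusion graph on the $j$- and $k$-dimensional subspaces between $x_a$ and $x_b$. Let $U$ and $W$ be the subspaces that occur in positions $j$ and $k$ in $\mathcal X[x;a,b]$. Let $\xi$ be the fraction of edges that join $U$ to $W$.

Every vertex of $W$ equals $x'_k$ for some $x'\in\mathcal X[x;a,b]$. Since $\mathcal X[x';a,k]\subseteq\mathcal X[x;a,b]$, at least a $\sigma(a,j,k)$ fraction of its neighbors lie in $U$. Likewise, at least a $\sigma(j,k,b)$ fraction of the neighbors of each vertex of $U$ lie in $W$. The graph is biregular, so the induction hypothesis gives
$$s:=\xi/\mu_W\ge\sigma_0(a,j,k),\qquad \xi/\mu_U\ge\alpha/2.$$
In particular, $\mu_U/\mu_W\le2s/\alpha$. Apply (2) in the quotient $x_b/x_a$ and divide by $\mu_W$:
$$\mu_U\ge s-\lambda^{k-j}\sqrt{2s/\alpha}.$$
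For $s\ge\alpha/2$ the right side is increasing in $s$, since its derivative is at least $1-\lambda/\alpha$. We may therefore replace $s$ by $\sigma_0(a,j,k)\le\alpha$, which gives
$$\mu_U\ge\sigma_0(a,j,k)-2\lambda^{k-j}=\sigma_0(a,j,b).$$

If instead $b-1=j$, take $k:=a+1<j$. The same argument applies, with $\sigma(k,j,b)$ for the vertices of $W$ and $\sigma(a,k,j)$ for those of $U$. It gives $\mu_U\ge\sigma_0(k,j,b)-2\lambda^{j-k}=\sigma_0(a,j,b)$. □

**Lemma 5.2** (Private Flag Inequality)**.** *Fix $j\in[m]$. Let $\mathcal M$ be a randomized map from flags to subsets of $\mathrm{Gr}_j$ of density less than $\alpha/2$. Suppose that for each $i\in[m]$, all $x,x'$ in a common $i$-panel and all events $E$,*
$$\Pr[\mathcal M(x)\in E]\le e^{\varepsilon_i}\Pr[\mathcal M(x')\in E]+\delta_i.$$
*Then, for a uniformly random flag $x$,*
$$\Pr[x_j\in\mathcal M(x)]\le\sum_{i=1}^m\big(\alpha e^{\varepsilon_i}+\delta_i\big).$$

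*Proof.* Fix $Y\subseteq\mathrm{Gr}_j$ of density less than $\alpha/2$, and let $\mathcal X\subseteq\{x:x_j\in Y\}$. By Lemma 5.1, no subset of $\mathcal X$ is thick. We can therefore empty $\mathcal X$ by repeating the following step: find a panel that meets the current set in a positive fraction less than $\alpha$, and delete the intersection. Each panel is used at most once. Hence
$$|\mathcal X|\le\alpha\sum_{i=1}^m\big|\text{union of the $i$-panels that meet }\mathcal X\big|.$$
Let $g\ge0$ be supported on $\{x:x_j\in Y\}$, and let $g^{(i)}(x)$ be the maximum of $g$ on the $i$-panel of $x$. Apply the last inequality to $\{g>t\}$ and integrate over $t>0$:
$$\mathbb E_x\,g(x)\le\alpha\sum_i\mathbb E_x\,g^{(i)}(x).\tag{3}$$

Now let $f_Y(x):=\Pr[\mathcal M(x)=Y]$, and let $f_{Y,i}(x)$ be the average of $f_Y$ on the $i$-panel of $x$. Average the hypothesis over $x'$ and take $E=\{Y:f_Y(x)>e^{\varepsilon_i}f_{Y,i}(x)\}$. This gives
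$$\sum_Y\big(f_Y(x)-e^{\varepsilon_i}f_{Y,i}(x)\big)_+\le\delta_i.$$
Define
$$g_Y(x):=\mathbf 1\{x_j\in Y\}\,\min\Big\{f_Y(x),\ \min_ie^{\varepsilon_i}f_{Y,i}(x)\Big\}.$$
It follows that $\Pr[x_j\in\mathcal M(x)]\le\sum_Y\mathbb E_x\,g_Y+\sum_i\delta_i$. Since $f_{Y,i}$ is constant on $i$-panels, $g_Y^{(i)}\le e^{\varepsilon_i}f_{Y,i}$. Finally, (3) and $\sum_Yf_{Y,i}=1$ give $\sum_Y\mathbb E_x\,g_Y\le\alpha\sum_ie^{\varepsilon_i}$. □

A packing argument would change all $m$ positions and multiply the additive privacy error by about $e^{\varepsilon_1+\dots+\varepsilon_m}$. In Lemma 5.2 the additive errors are only summed.

We now pass to i.i.d. samples. For integers $w\ge1$ and $L$, set
$$r=\lceil(2w+4)\log_2L\rceil,\qquad q=2^r,\qquad d=\lfloor L/r\rfloor,\qquad m=\lfloor d/2\rfloor.\tag{4}$$
There is an $L_0(w)\ge64$ such that, for all $L\ge L_0(w)$,
$$m\ge\frac L{3r},\qquad q\le2^{L/12},\qquad 2^{L/3}\le q^{d-m}\le q^d\le2^L.\tag{5}$$

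**Lemma 5.3** (Sampled Flags)**.** *Let $L\ge L_0(w)$ and use the parameters (4). Fix a map $\varphi$ from subspaces to examples, a distribution $\mathcal D_0$, and $\pi\in[0,1]$ with $\varepsilon n\pi\le L/(250w)$. For a flag $x$, let $\mathcal D_x$ output $\varphi(x_i)$ with probability $\pi/m$ for each $i\in[m]$, and a draw from $\mathcal D_0$ otherwise.*

*Suppose an $(\varepsilon,\delta)$-DP algorithm always outputs sets $Y_j\subseteq\mathrm{Gr}_j$ of density at most $2/q$. If $x$ is uniform and the input is $S\sim\mathcal D_x^n$, then for every $j\in[m]$,*
$$\Pr[x_j\in Y_j]\le L^{-w}+L^{5/4}\delta/\varepsilon.$$

*Proof.* Condition on the mixture component of each example and on the draws from $\mathcal D_0$. These are independent of $x$. Let $N_i\sim\mathrm{Bin}(n,\pi/m)$ be the number of examples from component $i$. Changing $x_i$ changes at most $N_i$ examples. By Lemma 2.4, Lemma 5.2 applies with $\varepsilon_i=\varepsilon N_i$ and $\delta_i=N_ie^{\varepsilon(N_i-1)}\delta$.

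Put $s=\varepsilon n\pi/m$ and take expectations using (1):
$$\Pr[x_j\in Y_j]\le e^{2s}\Big(\frac{16m}{\sqrt q}+\frac{ms\,\delta}\varepsilon\Big).$$
Since $r\le7w\log_2L$, we have $s\le3r/(250w)\le\frac18\log L$, and so $e^{2s}\le L^{1/4}$. The claim follows from $\sqrt q\ge L^{w+2}$, $m\le L$, $ms\le L$ and $16\le L^{3/4}$. □

### 5.2 Model Release

**Definition 5.4** (Parity Models)**.** Prompts are matrices $A\in\mathbb F_2^{L\times K}$ and responses lie in $\mathbb F_2^L$. The collection $\mathrm{Par}_{K,L}$ has one model for each $\theta\in\mathbb F_2^K$, which answers $A$ with $A\theta$ with probability one.

**Lemma 5.5** (Flags as Examples)**.** *For $L\ge L_0(w)$ and the parameters (4), there is a map $\varphi$ from $\bigcup_{j\le m}\mathrm{Gr}_j$ to $\mathbb F_2^{L\times L}\times\mathbb F_2^L$ with the following properties.*

*(a) For every flag $x$, some $\theta\in\mathbb F_2^L$ satisfies $y=A\theta$ for all the examples $(A,y)=\varphi(x_j)$, $j\in[m]$.*

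*(b) For every model $Q$ and every $j\in[m]$, the set $Y_j(Q):=\{V\in\mathrm{Gr}_j:Q(\varphi(V))\ge2^{-L/4}\}$ has density at most $2/q$.*

*Proof.* For $V\in\mathrm{Gr}_j$, let $V^\circ:=\{\theta\in\mathbb F_q^{d-1}:(\theta,1)\in V\}$. This set is empty exactly when $V$ lies in the hyperplane whose last coordinate is zero. That happens for a fraction $(q^{d-j}-1)/(q^d-1)\le1/q$ of the subspaces, and for those we put $\varphi(V)=(0,0)$.

Otherwise $V^\circ$ is a coset of a $(j-1)$-dimensional subspace $E\subseteq\mathbb F_q^{d-1}$, and each such coset arises from exactly one $V$. For each $E$, fix a linear surjection $A_E:\mathbb F_q^{d-1}\to\mathbb F_q^{d-j}$ with kernel $E$. Put $\varphi(V)=(A_E,A_E\theta)$ for any $\theta\in V^\circ$. Identify $\mathbb F_q$ with $\mathbb F_2^r$ and pad with zeros to obtain binary matrices and vectors of the required sizes.

For (a), the nonempty sets among $x_1^\circ\subseteq\dots\subseteq x_m^\circ$ have a common point, and the example $(0,0)$ is consistent with every $\theta$.

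For (b), the $q^{d-j}\ge2^{L/3}$ subspaces with a given $E$ share one prompt and have distinct responses. At most $2^{L/4}$ of them lie in $Y_j(Q)$. By (5), the density is at most $1/q+2^{-L/12}\le2/q$. □

**Theorem 5.6** (Lower Bound for Approximate DP Release)**.** *There is an absolute constant $c>0$ with the following property. Let $K\ge L\ge L_0(1)$ and $\delta\le\varepsilon/L^2$. For every $n$ and every $(\varepsilon,\delta)$-DP learner $\mathcal A$, some well-specified $\mathcal D$ satisfies*
$$\mathrm{Err}(\mathcal A,\mathcal D,\mathrm{Par}_{K,L},n)\ge c\,L\,\min\Big\{1,\frac K{\varepsilon n}\Big\}.$$

*Proof.* Choose $b=\lfloor K/L\rfloor$ disjoint blocks of $L$ coordinates, and draw an independent uniform flag for each block. Encode each flag by Lemma 5.5 with $w=1$, extending its matrices by zero outside the block. Give each block mass
$$\pi=\min\Big\{\frac1b,\frac L{250\,\varepsilon n}\Big\},$$
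spread evenly over its $m$ positions, and put the remaining mass on $(0,0)$. By Lemma 5.5(a), some parity model has cross-entropy zero on this distribution.

Fix a block and condition on the other flags. The sets $Y_j(Q)$ for this block are a post-processing of $Q=\mathcal A(S)$. Lemma 5.3 therefore gives
$$\Pr[x_j\in Y_j(Q)]\le L^{-1}+L^{-3/4}\le\tfrac12.$$
When $x_j\notin Y_j(Q)$, the loss on $\varphi(x_j)$ exceeds $(L/4)\log2$. All losses are nonnegative, so the error averaged over the flags is at least $b\pi L(\log2)/8$. Since $b\ge K/(2L)$, we have $b\pi\ge\min\{1,K/(500\varepsilon n)\}$. Some choice of flags attains at least the average. □

Some restriction on $\delta$ is necessary. Running Lemma 2.1 on $\lfloor\delta n\rfloor$ randomly chosen examples is $(0,\delta)$-DP and has error at most $K/(\delta n)$. This is below the order $KL/(\varepsilon n)$ once $\delta\gg\varepsilon/L$.

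The next theorem removes the prompts, so that examples are plain strings as in Li et al. [2026].

**Theorem 5.7** (Lower Bounds without Prompts)**.** *There is an absolute constant $c>0$ such that the following holds for $|\mathcal U|=1$, all sufficiently large $K$, all $n\ge K/\varepsilon$ and all $\delta\le\varepsilon/K^3$.*

*(a) For some collection of at most $2^K$ models, every $(\varepsilon,\delta)$-DP learner has error at least $cK^2/(\varepsilon n)$ on some distribution.*

*(b) For some collection of at most $2^K$ models, every $(\varepsilon,\delta)$-DP learner has error at least $cK^{3/2}/(\varepsilon n)$ on some well-specified distribution.*

*Proof.* Use (4) with $w=2$ and a value $L\le K$ chosen below, and let $\pi=L/(500\varepsilon n)$. The strings are a symbol $\bot$ and the subspaces of dimensions $1,\dots,m$. Let $\mathcal D_x$ give mass $1-\pi$ to $\bot$ and mass $\pi/m$ to each $x_j$.

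For a model $P$, write $P'$ for $P$ conditioned on not producing $\bot$. If $P(\bot)=1-\pi$, nonnegativity of the binary KL divergence gives
$$\mathrm{CE}_{\mathcal D_x}(Q)-\mathrm{CE}_{\mathcal D_x}(P)\ge\frac\pi m\sum_{j=1}^m\log\frac{P'(x_j)}{Q'(x_j)}.\tag{6}$$
If $Q(\bot)=1$, the left side is infinite and $Q'$ may be chosen arbitrarily. The set $Y_j:=\{V\in\mathrm{Gr}_j:Q'(V)\ge q/|\mathrm{Gr}_j|\}$ has density at most $1/q$. For uniform $x$ and $Q=\mathcal A(S)$, Lemma 5.3 gives $\Pr[x_j\in Y_j]\le2L^{-7/4}$.

(a) Take $L=K$. For each line $v\in\mathrm{Gr}_1$, let $P_v(\bot)=1-\pi$, and let $P'_v$ choose $j\in[m]$ uniformly and then a uniform $j$-dimensional subspace containing $v$. There are at most $q^d\le2^K$ such models. At most a $q^{j-d}$ fraction of $\mathrm{Gr}_j$ contains a given line, so
$$P'_{x_1}(x_j)\ge\frac{2^{K/3}}{m\,|\mathrm{Gr}_j|}.$$
Apply (6) with $P=P_{x_1}$. If $x_j\notin Y_j$, the $j$th term is at least $\log(2^{K/3}/(qm))=\Omega(K)$. It is always at least $-\log(m|\mathrm{Gr}_j|)\ge-K^2$, because $|\mathrm{Gr}_j|\le q^{md}\le2^{mK}$. Its expectation is therefore at least $\Omega(K)-2K^{1/4}=\Omega(K)$, and the average error is $\Omega(\pi K)$.

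(b) Take $L=\lfloor\sqrt{K\log K}\rfloor$, and let the collection consist of all the $\mathcal D_x$. Its size is at most $q^{md}\le2^{L^2/r}\le2^K$. Apply (6) with $P=\mathcal D_x$. The $j$th term is at least
$$\mathbf 1\{x_j\notin Y_j\}\log(|\mathrm{Gr}_j|/q)-\log m.$$
Since $|\mathrm{Gr}_j|\ge q^{j(d-j)}\ge2^{jL/3}$, the expected average of these terms is $\Omega(mL)=\Omega(K)$. Finally, $\pi=\Omega(\sqrt K/(\varepsilon n))$. □

### 5.3 Generation

For generators, a packing argument suffices.

**Theorem 5.8** (Lower Bound for DP Generation)**.** *Let $K\ge L$ and $0\le\delta\le\varepsilon/2$. Put $h=\min\{L,\lfloor\log_2(\varepsilon/\delta)\rfloor\}$, with $h=L$ if $\delta=0$. For every $T\ge1$ and every $(\varepsilon,\delta)$-DP $T$-query generator $\mathcal A$, some well-specified $\mathcal D$ satisfies*
$$\mathrm{Err}(\mathcal A,\mathcal D,\mathrm{Par}_{K,L},n)\ge\frac h2\min\Big\{1,\frac K{32\varepsilon n}\Big\}.$$

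*Proof.* Let $\theta$ be uniform. Use $b=\lfloor K/h\rfloor$ prompts $A_k$ that read disjoint blocks of $h$ bits of $\theta$. Give each mass $p=\min\{1/b,h/(16\varepsilon n)\}$, and put the remaining mass on $(0,0)$.

Suppose $A_k$ occurs $N$ times in $S$, and form $S'$ by replacing these examples with $(0,0)$. The pair $(S',N)$ is independent of $A_k\theta$, so a generator run on $S'$ answers $A_k$ correctly with probability at most $2^{-h}$. Apply Lemma 2.4 to the first answer, and then (1) with $s=\varepsilon np\le h/16$:
$$\mathbb E\,Q(A_k\theta\mid A_k)\le e^{2s}\big(2^{-h}+s\delta/\varepsilon\big)\le e^{3s}2^{-h}\le e^{-h/2}.$$
By Jensen's inequality, the expected loss on $A_k$ is at least $h/2$. The average error is thus at least $bph/2$, and $b\ge K/(2h)$ completes the proof. □

**Remark 5.9** (Matching Rates)**.** Let $B$ be large, $K/\varepsilon\le n\le e^B$ and $\delta\le\varepsilon/B^2$. In this range every $\delta\le n^{-2}$ qualifies. Theorem 3.1, together with Theorem 5.6 for $\mathrm{Par}_{K,B}$, gives the rate $\Theta(KB/(\varepsilon n))$ for release. Theorems 3.1, 4.1 and 5.8 give the generation rows of Table 1. Those rows match when $\delta\le\varepsilon^2$ and $T\le\delta^{-O(1)}$.

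## 6 Scaling Laws under Privacy

So far the hard distribution has depended on $n$. We now fix the distribution and let the model size grow. Let $(\mathcal C_K)_{K\ge1}$ be collections with $|\mathcal C_K|\le2^K$. Say that $\mathcal D$ has *approximation exponent* $a>0$ if $\mathrm{CE}^\star_{\mathcal D}<\infty$ and $\Delta(\mathcal C_K,\mathcal D)\le K^{-a}$ for all $K$. The *learning curve* of a sequence of learners is
$$R_n:=\mathbb E\,\mathrm{CE}_{\mathcal D}(\mathcal A_n(S))-\mathrm{CE}^\star_{\mathcal D}.$$

**Theorem 6.1** (Private Scaling Exponent)**.** *Fix $a>0$ and $\varepsilon\in(0,1]$, both known to the learner.*

*(a) For every sequence $(\mathcal C_K)$, the following rates are achievable, for all large $n$, on all distributions with approximation exponent $a$:*

- *$O(n^{-a/(a+1)})$ without privacy;*
- *$O((\varepsilon n)^{-a/(a+2)})$ by $\varepsilon$-DP release;*
- *$O((\varepsilon n)^{-a/(a+1)}\log n)$ by $(\varepsilon,n^{-2})$-DP generation with $T\le n^{O(1)}$ queries.*

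*(b) There is a sequence $(\mathcal C_K)$, independent of $a$ and $\varepsilon$, and a constant $c_a>0$ with the following property. For every sequence of $(\varepsilon,n^{-2})$-DP learners that release their models, there is one distribution with approximation exponent $a$ such that*
$$R_n\ge c_a(\varepsilon n)^{-a/(a+2)}\qquad\text{for all sufficiently large }n.$$

*Proof.* (a) Apply Lemma 2.1, Theorem 3.1 and Theorem 4.1 to $\mathcal C_K$, with $K$ equal to $\lceil n^{1/(a+1)}\rceil$, $\lceil(\varepsilon n)^{1/(a+2)}\rceil$ and $\lceil(\varepsilon n)^{1/(a+1)}\rceil$, respectively.

(b) Let $L_k=2^k$ for $k\ge1$. A prompt of level $k$ is a matrix in $\mathbb F_2^{L_k\times L_k}$, and its response has $L_k$ bits. There is also a blank prompt, to which every model gives the empty response.

Given $K$, let $k\ge0$ be the largest integer with $L_1+\dots+L_k\le K$, so that $L_{k+1}>K/2$. A model in $\mathcal C_K$ is specified by vectors $\theta_l\in\mathbb F_2^{L_l}$ for $l\le k$. It answers a prompt $A$ of level $l\le k$ with $A\theta_l$, and it answers uniformly at the higher levels.

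Put $w=\lceil2(a+2)\rceil$ and $\gamma=2^{-a}(1-2^{-a})$. For each level with $L_l\ge L_0(w)$, draw an independent uniform flag and encode it by Lemma 5.5. Spread mass $\pi_l=\gamma L_l^{-1-a}$ evenly over its positions. Put the remaining mass on the blank example. For every choice of flags, the response is a function of the prompt, so $\mathrm{CE}^\star_{\mathcal D}=0$. Moreover,
$$\Delta(\mathcal C_K,\mathcal D)\le\sum_{l>k}\gamma L_l^{-a}=(2L_{k+1})^{-a}\le K^{-a}.$$

For large $n$, let $l$ be the first level with $\varepsilon n\pi_l\le L_l/(250w)$. Then $L_l=\Theta((\varepsilon n)^{1/(a+2)})$, with constants depending only on $a$. Let $Z_n$ be the probability, conditional on all the flags, that $\mathcal A_n(S)$ gives probability at least $2^{-L_l/4}$ to the response of a fresh example of level $l$. Lemmas 5.3 and 5.5 give, for fixed $a$ and $\varepsilon$,
$$\mathbb E Z_n\le L_l^{-w}+L_l^{5/4}n^{-2}/\varepsilon=O(n^{-11/8}).$$
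Hence $\sum_nZ_n<\infty$ almost surely. Fix flags for which this holds. Then $Z_n\le1/2$ for all large $n$, and
$$R_n\ge\frac{\pi_l}2\cdot\frac{L_l\log2}4=\frac{\gamma\log2}8\,L_l^{-a}\ge c_a(\varepsilon n)^{-a/(a+2)}.\qquad\square$$

For $a=1$, the exponent falls from $1/2$ to $1/3$. A private learner then needs order $n^{3/2}/\varepsilon$ examples to match the non-private guarantee for $n$ examples.

## 7 Conclusion

Under cross-entropy, the worst-case price of releasing a private language model is a factor $\min\{K,L\}/\varepsilon$ in the range of Table 1, for approximate and pure DP alike. Because the factor grows with the model, it can change the exponent of the learning curve on a fixed distribution. Under approximate DP, a generator that hides its model keeps the non-private exponent.

The results are information-theoretic and worst-case over collections. They protect a whole prompt–response pair, and they do not assert that natural text contains our hard instances. For well-specified data without prompts, the approximate-DP rate remains open between the orders $K^{3/2}/(\varepsilon n)$ and $K^2/(\varepsilon n)$.

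## Appendix

## A Useful Lemmas

**Lemma A.1** (Mixing of Subspaces)**.** *The bound (2) holds.*

*Proof.* Let the ambient dimension be $D$, and write $[t]_q=(q^t-1)/(q-1)$. The Grassmann graph joins two $j$-dimensional subspaces when their intersection has dimension $j-1$. Its eigenvalues are
$$q^{t+1}[j-t]_q[D-j-t]_q-[t]_q,\qquad0\le t\le\min\{j,D-j\},$$
and the eigenspace for $t=0$ consists of the constants [Brouwer et al., 1989, Theorem 9.3.3].

Let $J$ be the inclusion matrix between dimensions $j$ and $j+1$. Then $JJ^\top$ is the adjacency matrix of this graph plus $[D-j]_q$ times the identity. Its eigenvalues are therefore $q^t[j+1-t]_q[D-j-t]_q$. Since $[s-t]_q\le q^{-t}[s]_q$, the eigenvalue with index $t$ is at most $q^{-t}$ times the one with index $0$.

Thus averaging from one dimension to the next preserves means and contracts mean-zero functions by a factor $\lambda$ in $L^2$. Averaging between dimensions $j$ and $k$ is a composition of $|k-j|$ such steps. Apply this to the centered indicators of $U$ and $W$, and use Cauchy–Schwarz. □

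For models $P$ and $Q$, define the following divergences, where $u$ has the prompt distribution of $\mathcal D$:
$$H^2(P,Q):=\mathbb E_u\sum_y\big(\sqrt{P(y\mid u)}-\sqrt{Q(y\mid u)}\big)^2,\qquad \mathrm{KL}(P\|Q):=\mathbb E_u\sum_yP(y\mid u)\log\frac{P(y\mid u)}{Q(y\mid u)}.$$
Recall that $H$ satisfies the triangle inequality, that $H^2$ is convex, and that $H^2\le\mathrm{KL}$. Also, $\mathrm{KL}(P^\star\|Q)=\mathrm{CE}_{\mathcal D}(Q)-\mathrm{CE}^\star_{\mathcal D}$. The next lemma is a variant of a comparison of Birgé and Massart [1998].

**Lemma A.2.** *If models $Q,\bar Q$ satisfy $Q\ge\eta\bar Q$ pointwise, where $0<\eta\le1/8$, then*
$$\mathrm{KL}(P\|Q)\le\big(3+2\log(1/\eta)\big)H^2(P,Q)+4\,\mathrm{KL}(P\|\bar Q).$$

*Proof.* Assume that the right side is finite. Let $\kappa(v)=v\log v-v+1\ge0$. For $t\le1$, the bound $\log t\le t-1$ gives $\kappa(t^2)\le(t-1)^2(2t+1)$. For $t\ge1$, the bound $\log t\le(t^2-1)/(2t)$ gives
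$$\kappa(t^2)-2(t-1)^2\log t=2(2t-1)\log t-(t^2-1)\le2(t-1)^2.$$
Hence $\kappa(v)\le(3+(\log v)_+)(\sqrt v-1)^2$ for all $v\ge0$.

The divergence $\mathrm{KL}(P\|Q)$ is obtained by summing $Q\kappa(v)$ over responses, where $v=P/Q$, and averaging over prompts. The points with $v\le\eta^{-2}$ contribute at most the first term of the claim. At every other point, $P/\bar Q\ge\eta v\ge\sqrt v>e^2$, and so
$$Q\kappa(v)\le P\log v\le2P\log(P/\bar Q)\le4\bar Q\,\kappa(P/\bar Q).$$
These points contribute at most $4\,\mathrm{KL}(P\|\bar Q)$. □

## B Proof for Section 3 (Upper Bound for DP Release)

**Privacy.** The index $t$ is independent of the data. Given $t$, replacing one example changes each cumulative loss by at most $\Lambda$. By Lemma 2.3, each draw is $2\beta\Lambda$-DP. The two draws together are $\varepsilon$-DP.

**Utility.** Fix an example $z$ and a distribution $\rho$ on $[M]$. Let $X=\ell_i(z)$ and $X'=\ell_j(z)$ for independent $i,j\sim\rho$. Relative to $F$, the loss of $(G_i+G_j)/2$ on $z$ is
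$$-\log\frac{e^{-X}+e^{-X'}}2=\frac{X+X'}2-\log\cosh\frac{X-X'}2.$$
Integrating $\tanh v\ge v/(1+v)$ for $v\ge0$ gives $\log\cosh v\ge v^2/(2+2|v|)$. Since $|X-X'|\le\Lambda$ and $\Lambda\ge2$,
$$\mathbb E\log\cosh\frac{X-X'}2\ge\frac{\operatorname{Var}X}{4+2\Lambda}\ge\beta\operatorname{Var}X.$$
The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $\log\mathbb Ee^{-\beta(X-\mathbb EX)}\le\beta^2\operatorname{Var}X$. Combining the two bounds,
$$\mathbb E\Big[-\log\frac{e^{-X}+e^{-X'}}2\Big]\le\mathbb EX-\beta\operatorname{Var}X\le-\frac1\beta\log\mathbb Ee^{-\beta X}.\tag{7}$$

Let $P_\theta$ be the best model in $\mathcal C$. Apply (7) with $\rho=\rho_t$ and $z=z_{t+1}$, and sum over $t=0,\dots,n-1$. The right sides telescope to
$$-\frac1\beta\log\Big(\frac1M\sum_ie^{-\beta\sum_{k\le n}\ell_i(z_k)}\Big)\le\sum_{k\le n}\ell_\theta(z_k)+\frac{\log M}\beta.$$
The example $z_{t+1}$ is independent of $\rho_t$. Also, $F$ has finite cross-entropy, because $F\ge e^{-B}P_\theta$. Taking expectations and dividing by $n$ therefore gives
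$$\mathbb E\,\mathrm{CE}_{\mathcal D}(\mathcal A(S))\le\mathrm{CE}_{\mathcal D}(G_\theta)+\frac{4K\Lambda}{\varepsilon n}.$$
Finally, $\mathrm{CE}_{\mathcal D}(G_\theta)\le\mathrm{CE}_{\mathcal D}(P_\theta)+2/n$. □

## C Proof for Section 4 (Upper Bound for DP Generation)

**Privacy.** The scores have sensitivity at most $2$, so $\hat\imath$ is $\varepsilon$-DP. Implement each answer by first choosing a mixture component. With probability $(1-\eta)^T\ge1-\delta$, independently of the data, no answer uses $\bar Q$. Conditional on this event, the transcript is a post-processing of $\hat\imath$. Hence the transcript is $(\varepsilon,\delta)$-DP.

**Utility.** Let $P_\theta$ be the best model in $\mathcal C$. Put $H_i=H(P_\theta,P_i)$ and $h=H(P^\star,P_\theta)$, so that $h^2\le\Delta$. For $p,p'\ge0$, not both zero,
$$p\,\frac{\sqrt{p'}-\sqrt p}{\sqrt{p'}+\sqrt p}=\frac{p'-p}4-\frac{(\sqrt{p'}-\sqrt p)^2(3\sqrt p+\sqrt{p'})}{4(\sqrt p+\sqrt{p'})}.$$
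If responses were drawn from $P_\theta$, this identity would show that $\psi_{i\theta}$ has mean at most $-H_i^2/4$. Its second moment would be at most $H_i^2$.

Under $\mathcal D$, the triangle inequality in $L^2$ and $|\psi_{i\theta}|\le1$ give $\mathbb E\psi_{i\theta}^2\le(H_i+h)^2$. Write $P^\star-P_\theta=(\sqrt{P^\star}-\sqrt{P_\theta})(\sqrt{P^\star}+\sqrt{P_\theta})$ and apply Cauchy–Schwarz:
$$\mathbb E\psi_{i\theta}\le-\frac{H_i^2}4+h(2H_i+h)\le-\frac{H_i^2}8+9h^2.$$
Using $e^v\le1+v+v^2$ again, we obtain
$$\mathbb Ee^{\psi_{i\theta}/32}\le\exp\Big(\frac{10h^2-H_i^2/16}{32}\Big).$$

Let $Z:=\max_i\big(\sum_t\psi_{i\theta}(z_t)+nH_i^2/16\big)$. By independence, $\mathbb Ee^{Z/32}\le Me^{10nh^2/32}$. Jensen's inequality then gives $\mathbb EZ\le32\log M+10nh^2$.

Since $\psi_{\theta i}=-\psi_{i\theta}$, we have $\mathrm{score}(\theta)\ge-Z$. For every $i$, we also have $\mathrm{score}(i)\le Z-nH_i^2/16$. Lemma 2.3 now yields
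$$\frac n{16}\,\mathbb EH_{\hat\imath}^2\le2\,\mathbb EZ+\frac{4\log M}\varepsilon.$$
Therefore $\mathbb EH^2(P^\star,P_{\hat\imath})\le2h^2+2\,\mathbb EH_{\hat\imath}^2=O(\Delta+K/(\varepsilon n))$.

By convexity, $H^2(P^\star,Q)\le H^2(P^\star,P_{\hat\imath})+\mathrm{KL}(P^\star\|\bar Q)$. By Lemma 2.1, $\mathbb E\,\mathrm{KL}(P^\star\|\bar Q)\le\Delta+K/n$. Lemma A.2 with $P=P^\star$ and $\eta=\delta/T$ completes the proof. □
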